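# Adaptive Submodular Maximization under Stochastic Item Costs by a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy policies are a standard tool for maximizing a stochastic utility with diminishing returns. Parthasarathy (2020) proved two main guarantees for the case in which item costs are also random.

The first is a factor of $1-e^{-\alpha\beta}$ for the β-GREEDY policy, when the utility is adaptive weak submodular and the budget limits expected cost. The second is a factor of $\frac16(1-e^{-\beta/4})$ for the MIX policy, when the utility is adaptive submodular and the budget may never be exceeded. We give short proofs of both, with the same policies, hypotheses and constants. The two accompanying guarantees for deterministic costs follow as well.

Everything rests on one induction over the greedy decision tree, which compares what greedy will still gain with what the optimal itemset would still add. No continuous-time process, differential inequality or composite policy is needed.

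## 1. Introduction

Greedy maximization of a monotone submodular function has a very short analysis: each step closes a fixed fraction of the gap to the optimum (Nemhauser et al., 1978). Adaptivity combined with unequal costs complicates this argument. Different runs of the policy have spent different amounts after the same number of steps, so the recurrence cannot simply be averaged over runs.

Earlier proofs therefore put all runs on a common clock. Golovin and Krause (2011) slice items into unit time steps, truncate the greedy policy at each time, and concatenate each truncation with the optimal policy. Fujii and Sakaue (2019) use truncation and concatenation for weakly submodular utilities with unit costs. Esfandiari et al. (2021) and Weitzman and Sabato (2024) obtain related bounds by truncating at thresholds on the marginal gain. For random real costs, Parthasarathy (2020) makes the clock continuous and solves a differential inequality.

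We avoid the clock altogether. Given the observations $\varphi$ made so far, let $D(\varphi)$ be the conditional expected gain from adding the optimal policy's itemset. We show that greedy, with budget $b$ left, still gains at least $(1-e^{-\gamma b})D(\varphi)$ for a suitable rate $\gamma$. This statement passes from the children of a node to the node itself, so different branches never need to be aligned.

### 1.1. Our Contributions

The policies and guarantees below are those of Parthasarathy (2020). Our contribution is their proof.

**1) Adaptive Weak Submodular Function + Stochastic Fractional Knapsack:** We prove the factor $1-e^{-\alpha\beta}$ for β-GREEDY (Theorem 3).

**Significance:** One inductive lemma replaces the reward process, its four lemmas and the comparison with a differential equation. It also covers the corresponding guarantees of Golovin and Krause (2011) and Fujii and Sakaue (2019) without their truncations or their lemma on concatenated policies. We only ever add a single item to the optimal itemset.

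**2) Adaptive Submodular Function + Stochastic Knapsack:** We prove the factor $\frac16(1-e^{-\beta/4})$ for MIX (Theorem 5).

**Significance:** The original argument splits the optimal utility into item contributions, builds two composite policies and repeats the differential analysis. Here heavy items just subtract a constant from $D$, and the same lemma applies. This also repairs a step of the original argument, as explained at the end of Section 4.1.1.

**3) Adaptive Submodular Function + Deterministic Knapsack:** The factors $\frac12(1-e^{-\beta/2})$ and $\frac{\beta}{1+\beta}(1-e^{-\beta})$ take a few more lines each (Theorems 8 and 9).

**4) Induction on the Greedy Tree:** Several ingredients are borrowed. Induction over a decision tree with a residual objective appears in the adaptivity gap proofs of Gupta et al. (2017) and Bradac et al. (2019), who apply it to the optimal policy's tree. With deterministic states, our induction unrolls to the usual product bound for density greedy (Khuller et al., 1999); see Perrault et al. (2020) for a version with a randomized last item. Bounding $D(\varphi)$ by the greedy density is due to Golovin and Krause (2011) and Fujii and Sakaue (2019). Truncated costs, the light/heavy split and the associated Markov bound come from Dean et al. (2008). We prove everything that we use.

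### 1.2. Applications

We add no hypotheses, so the proofs cover the same applications, including viral marketing and active learning (Golovin and Krause, 2011) and, for β-GREEDY, adaptive feature selection (Fujii and Sakaue, 2019). In particular, states may be correlated, and the utility need not be monotone or submodular in any individual realization.

## 2. Preliminaries

**Adaptive Stochastic Optimization:** Each item $e$ of a finite set $E$ has a random state $S(e)$ and a random cost $C(e)>0$, both revealed when $e$ is selected. The priors are discrete and known. The costs are independent of one another and of $S$. An itemset $A$ has utility $f(A)=F(A,S)\ge0$. All expectations that appear are assumed finite. Costs and weights extend to itemsets by summation.

A *singly adaptive* policy chooses items using its own coins and the states it has seen. A *doubly adaptive* policy may also use the costs it has seen. A *truncated* policy runs a doubly adaptive one, but if an item takes the total cost over the budget, it discards that item and stops. We write $A(\pi)$ for the set that $\pi$ keeps, and put $f(\pi)=f(A(\pi))$ and $C(\pi)=C(A(\pi))$.

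**Problem Formulation:** Given a capacity $B>0$, we maximize $\mathbf E[f(\pi)]$ over one of two classes:

- $(\mathcal F)$ doubly adaptive policies with $\mathbf E[C(\pi)\mid S]\le B$ almost surely;
- $(\mathcal I)$ truncated policies with $C(\pi)\le B$ almost surely.

**Adaptive Functions:** A *subrealization* $\varphi$ assigns states to a set $\operatorname{dom}\varphi\subseteq E$. The event that $S$ agrees with it is written $\varphi\subseteq S$, and is always assumed to have positive probability. Let $\mathbf E_\varphi$ and $\Pr_\varphi$ denote conditioning on this event, and let
$$\Delta(e\mid\varphi)=\mathbf E_\varphi[f(\operatorname{dom}\varphi\cup\{e\})-f(\operatorname{dom}\varphi)].$$
Throughout, $f$ is normalized and adaptive monotone:
$$\mathbf E[f(\emptyset)]=0,\qquad \Delta(e\mid\varphi)\ge0\quad\text{for all }e,\varphi. \tag{1}$$

**Definition 1 (Golovin and Krause, 2011)** *Such an $f$ is adaptive submodular if $\Delta(e\mid\psi)\le\Delta(e\mid\varphi)$ whenever $\varphi\subseteq\psi$ and $e\notin\operatorname{dom}\psi$.*

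**Definition 2 (Fujii and Sakaue, 2019)** *For a policy $\pi$, run from its own start, let*
$$D_\pi(\varphi)=\mathbf E_\varphi[f(\operatorname{dom}\varphi\cup A(\pi))-f(\operatorname{dom}\varphi)].$$
*The function $f$ is adaptive weak submodular with ratio $\alpha\in[0,1]$ if, for all $\varphi$ and all singly adaptive $\pi$,*
$$\alpha D_\pi(\varphi)\le\sum_{e\notin\operatorname{dom}\varphi}\Pr\nolimits_\varphi[e\in A(\pi)]\,\Delta(e\mid\varphi). \tag{2}$$

**Policies as Trees:** We use three standard observations.

(a) Fix the costs and the coins of a policy $\pi$ of any of the three kinds. This does not change the law of $S$. Now $A(\pi)$ is the set queried by a deterministic decision tree on states. (With costs fixed, a truncated policy can stop just before the item it would discard.) A node of this tree with observations $\psi$ is reached exactly when $\psi\subseteq S$. Averaging over costs and coins extends (2) to all three kinds of policy.

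(b) An adaptive submodular $f$ satisfies (2) with $\alpha=1$. Indeed, given $\varphi\subseteq S$ and that the tree reaches a node $\psi$ querying $e\notin\operatorname{dom}\varphi$, this query adds $\Delta(e\mid\varphi\cup\psi)\le\Delta(e\mid\varphi)$ in expectation. Sum over the nodes, weighted by their conditional probabilities.

(c) Let $T$ be the set that $\pi$ selects, including any discarded item. Whether $e\in T$ is decided before $C(e)$ is seen, so it depends only on $S$, the coins and the other costs. Under $\Pr_\varphi$, the event $e\in T$ is therefore independent of $C(e)$, which keeps its prior law. For every function $h\ge0$, it follows that
$$\sum_e\Pr\nolimits_\varphi[e\in T]\,\mathbf E[h(C(e))]=\mathbf E_\varphi\Big[\sum_{e\in T}h(C(e))\Big]. \tag{3}$$

## 3. β-GREEDY Policy

Fix $\beta\in(0,1]$, a set $L\subseteq E$ of allowed items, and weights $w(e)>0$. Given $\varphi$, a deterministic rule picks an item $e_\varphi\in L\setminus\operatorname{dom}\varphi$ whose *density* $\rho(\varphi)=\Delta(e_\varphi\mid\varphi)/w(e_\varphi)$ is within a factor $\beta$ of the best:
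$$\beta\,\Delta(e\mid\varphi)\le w(e)\,\rho(\varphi)\qquad\text{for all }e\in L\setminus\operatorname{dom}\varphi. \tag{4}$$
Following this rule from $\emptyset$ until $L$ is exhausted defines the *greedy tree*. We identify its nodes with their subrealizations, and put $\rho=0$ at its leaves.

> **Algorithm 1** Greedy with budget $b$
>
> Start at $\varphi=\emptyset$. While $\varphi$ is not a leaf:
>
> - If $b<w(e_\varphi)$, select $e_\varphi$ with probability $b/w(e_\varphi)$, and stop in either case.
> - Otherwise select $e_\varphi$, subtract $w(e_\varphi)$ from $b$, and add $(e_\varphi,S(e_\varphi))$ to $\varphi$.

The β-GREEDY policy $\sigma$ is the case $L=E$, $w(e)=\mathbf E[C(e)]$, $b=B$. It ignores realized costs and, given $S$, selects expected weight at most $B$. It is therefore feasible for $(\mathcal F)$.

### 3.1. Analysis of β-GREEDY

**Theorem 3 (Parthasarathy, 2020, Theorem 3)** *If $f$ is adaptive weak submodular with ratio $\alpha$, then every policy $\pi$ feasible for $(\mathcal F)$ satisfies*
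$$\mathbf E[f(\sigma)]\ge(1-e^{-\alpha\beta})\,\mathbf E[f(\pi)].$$

**Proof outline:** Lemma 4 turns a lower bound on the density at each node into a lower bound on the total gain. The budget constraint on $\pi$ supplies the density bound. The offset $H$ in the lemma is zero here and will account for heavy items in Section 4.

**Complete proof:** Let $V(\varphi,b)$ be the expected further gain of Algorithm 1 when it is started at node $\varphi$ with budget $b$, conditional on $\varphi\subseteq S$. By (1), $V\ge0$.

**Lemma 4** *Let $\pi$ be any policy, let $D=D_\pi$, and let $\gamma,H\ge0$. Suppose that $\rho(\varphi)\ge\gamma(D(\varphi)-H)$ at every node of the greedy tree. Then, for every node $\varphi$ and every $b\ge0$,*
$$V(\varphi,b)\ge(1-e^{-\gamma b})(D(\varphi)-H).$$
*In particular, Algorithm 1 has expected utility $V(\emptyset,b)\ge(1-e^{-\gamma b})(\mathbf E[f(\pi)]-H)$.*

**Proof** We induct upward from the leaves. Put $d=D(\varphi)-H$. If $\gamma d\le0$, the claim follows from $V\ge0$. This covers the leaves, where $\rho=0$.

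Otherwise $d>0$. Put $u=w(e_\varphi)$ and $\delta=\Delta(e_\varphi\mid\varphi)$, so that $\delta\ge\gamma ud$ by hypothesis. If $b<u$, then
$$V(\varphi,b)=b\delta/u\ge\gamma bd\ge(1-e^{-\gamma b})d.$$

If $b\ge u$, let $\varphi'$ be the random child reached by observing $e_\varphi$, and let $U=\operatorname{dom}\varphi\cup A(\pi)$. Expanding the definitions gives
$$\delta+\mathbf E_\varphi[D(\varphi')]-D(\varphi)=\mathbf E_\varphi[f(U\cup\{e_\varphi\})-f(U)]\ge0. \tag{5}$$
To see the inequality, condition also on the costs, the coins of $\pi$, and the leaf $\psi$ that its tree reaches. By (a), the expectation becomes $\Delta(e_\varphi\mid\varphi\cup\psi)\ge0$.

Thus $\mathbf E_\varphi[D(\varphi')-H]\ge d-\delta$. With $q=e^{-\gamma(b-u)}\le1$, the induction hypothesis yields
$$
\begin{aligned}
V(\varphi,b)&=\delta+\mathbf E_\varphi[V(\varphi',b-u)]\\
&\ge\delta+(1-q)(d-\delta)=d-q(d-\delta)\\
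&\ge d-q(1-\gamma u)d\ \ge\ (1-e^{-\gamma b})d,
\end{aligned}
$$
where the last step uses $1-\gamma u\le e^{-\gamma u}$. ∎

**Proof [Theorem 3]** Apply (2) and (4), then (3) with $T=A(\pi)$, and then feasibility. At every node,
$$\alpha\beta D_\pi(\varphi)\le\rho(\varphi)\sum_e\Pr\nolimits_\varphi[e\in A(\pi)]\,w(e)=\rho(\varphi)\,\mathbf E_\varphi[C(\pi)]\le B\rho(\varphi).$$
Now use Lemma 4 with $\gamma=\alpha\beta/B$, $H=0$ and $b=B$. ∎

## 4. MIX Policy

MIX has two parameters, a probability $p_\ell$ and a threshold $\lambda>0$. From now on, let
$$K(e)=\min\{C(e),B\},\qquad w(e)=\mathbf E[K(e)],\qquad L=\{e:w(e)\le\lambda\}.$$
The greedy tree, $\rho$ and $V$ refer to this $L$ and $w$. Items in $L$ are *light*, and the others are *heavy*. Also let
$$M=\max_{e\in E}\ \Pr[C(e)\le B]\,\Delta(e\mid\emptyset).$$

> **Algorithm 2** MIX$(p_\ell,\lambda)$, denoted $\tau$
>
> With probability $p_\ell$ run LIGHT. Otherwise run SINGLETON.
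>
> - LIGHT ($\tau_\ell$): Select items along the greedy tree. If an item takes the realized cost above $B$, discard it and stop.
> - SINGLETON ($\tau_s$): Select one item $e$ with $\Pr[C(e)\le B]\,\Delta(e\mid\emptyset)\ge\beta M$. Discard it if $C(e)>B$.

Both branches are feasible for $(\mathcal I)$. Since costs are independent of states,
$$\mathbf E[f(\tau_s)]\ge\beta M. \tag{6}$$

### 4.1. Analysis of MIX

Let $f$ be adaptive submodular and let $\pi$ be any policy feasible for $(\mathcal I)$. As before, $T$ is the set that $\pi$ selects, including any discarded item.

#### 4.1.1. Stochastic Knapsack

**Theorem 5 (Parthasarathy, 2020, Theorem 8)** *With $p_\ell=1/2$ and $\lambda=B/6$,*
$$\mathbf E[f(\tau)]\ge\tfrac16(1-e^{-\beta/4})\,\mathbf E[f(\pi)].$$

**Proof outline:** Lemma 6 checks the hypothesis of Lemma 4 with an offset proportional to $M$. Lemma 7 shows that LIGHT earns at least a third of $V(\emptyset,B/2)$. SINGLETON pays for the offset.

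**Complete proof:** We state the first lemma in a form that also serves for deterministic costs.

**Lemma 6** *If $K(T)\le\kappa$ almost surely, where $\kappa>0$, then*
$$V(\emptyset,b)\ge(1-e^{-\beta b/\kappa})\big(\mathbf E[f(\pi)]-\kappa M/\lambda\big).$$
*If there are no heavy items, the term $\kappa M/\lambda$ can be omitted.*

**Proof** At a node $\varphi$, every item $e\notin\operatorname{dom}\varphi$ satisfies
$$\Pr[C(e)\le B]\,\Delta(e\mid\varphi)\le w(e)\big(\rho(\varphi)/\beta+M/\lambda\big).$$
For a light item, the first term suffices by (4). For a heavy item, the second suffices, because adaptive submodularity bounds the left side by $M$, and $w(e)>\lambda$.

An item is kept only if it is selected and costs at most $B$. By (c),
$$\Pr\nolimits_\varphi[e\in A(\pi)]\le\Pr\nolimits_\varphi[e\in T]\,\Pr[C(e)\le B].$$
Substituting both bounds into (2) with $\alpha=1$, and using (3), gives
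$$D_\pi(\varphi)\le\mathbf E_\varphi[K(T)]\big(\rho(\varphi)/\beta+M/\lambda\big)\le\kappa\rho(\varphi)/\beta+\kappa M/\lambda.$$
Apply Lemma 4 with $\gamma=\beta/\kappa$ and $H=\kappa M/\lambda$. Without heavy items, the term $M/\lambda$ is never needed, and we take $H=0$. ∎

Algorithm 1 and LIGHT walk down the same tree and differ only in where they stop. For an internal node $\varphi$, put
$$A_\varphi=\operatorname{dom}\varphi\cup\{e_\varphi\},\qquad a_\varphi=\Pr[\varphi\subseteq S]\,\Delta(e_\varphi\mid\varphi)\ge0.$$
On the event $\varphi\subseteq S$, whether either policy keeps $e_\varphi$ depends only on coins or costs, which are independent of $S$. Summing gains over the internal nodes therefore gives
$$V(\emptyset,b)=\sum_\varphi a_\varphi\, g_b(\varphi),\qquad \mathbf E[f(\tau_\ell)]=\sum_\varphi a_\varphi\Pr[C(A_\varphi)\le B]. \tag{7}$$
Here $g_b(\varphi)\in[0,1]$ is the probability, given $\varphi\subseteq S$, that Algorithm 1 keeps $e_\varphi$. It vanishes unless $w(\operatorname{dom}\varphi)<b$.

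**Lemma 7** *If $\lambda=B/6$, then $\mathbf E[f(\tau_\ell)]\ge\frac13V(\emptyset,B/2)$.*

**Proof** If $g_{B/2}(\varphi)>0$, then $w(A_\varphi)\le B/2+B/6$. Markov's inequality gives
$$\Pr[C(A_\varphi)>B]\le\Pr[K(A_\varphi)\ge B]\le w(A_\varphi)/B\le2/3.$$
Now compare the two sums in (7) term by term. ∎

**Proof [Theorem 5]** The items that $\pi$ keeps cost at most $B$ in total, and a discarded item has truncated cost at most $B$. Hence $K(T)\le2B$. Let $c=\frac13(1-e^{-\beta/4})\le\beta/12$. Lemmas 6 and 7 and inequality (6) give
$$\mathbf E[f(\tau_\ell)]\ge c\big(\mathbf E[f(\pi)]-12M\big),\qquad \mathbf E[f(\tau_s)]\ge\beta M\ge12cM.$$
Averaging the two inequalities proves the theorem. ∎

**Remark.** Some offset for heavy items is necessary. Take $B=1$ and an additive utility, with one item of cost $1$ and value $1$, and six items of cost $1/6$ and value $0$. Every light density is zero, while the optimum is $1$. The first inequality in display (27) of Parthasarathy (2020) has no term for heavy items, and on this instance it reads $1\le0$. The proof above shows that the theorem nevertheless holds as stated.

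#### 4.1.2. Deterministic Knapsack

Suppose now that costs are deterministic. As in the original analysis, items costing more than $B$ are deleted beforehand.

**Theorem 8 (Parthasarathy, 2020, Theorem 13)** *With $p_\ell=1/2$ and $\lambda=B/2$, we have $\mathbf E[f(\tau)]\ge\frac12(1-e^{-\beta/2})\,\mathbf E[f(\pi)]$.*

**Proof outline:** Lemma 6 now applies with $\kappa=B$, and Markov's inequality is unnecessary. Appendix A has the details.

**Theorem 9 (Parthasarathy, 2020, Theorem 14)** *With $p_\ell=\frac{\beta}{1+\beta}$ and $\lambda=B$, we have $\mathbf E[f(\tau)]\ge\frac{\beta}{1+\beta}(1-e^{-\beta})\,\mathbf E[f(\pi)]$.*

**Proof outline:** No item is heavy, and SINGLETON pays for the one item that crosses the budget. Appendix A has the details.

## Appendix A. Proofs of Theorems 8 and 9

Here $w=K=C$. The policy $\pi$ can foresee an overflow and stop before it, without changing $A(\pi)$. We may therefore assume $T=A(\pi)$ and use Lemma 6 with $\kappa=B$.

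**Proof [Theorem 8]** If $g_{B/2}(\varphi)>0$, then $C(A_\varphi)\le B/2+\lambda=B$. So (7) gives $\mathbf E[f(\tau_\ell)]\ge V(\emptyset,B/2)$. With $c=1-e^{-\beta/2}\le\beta/2$, Lemma 6 and (6) yield
$$\mathbf E[f(\tau_\ell)]\ge c\big(\mathbf E[f(\pi)]-2M\big),\qquad\mathbf E[f(\tau_s)]\ge2cM.$$
Average the two inequalities. ∎

**Proof [Theorem 9]** All items are light, so Lemma 6 gives $V(\emptyset,B)\ge(1-e^{-\beta})\,\mathbf E[f(\pi)]$.

With $b=B$, a term of the first sum in (7) can exceed the matching term of the second only if $C(\operatorname{dom}\varphi)<B<C(A_\varphi)$. Each root-to-leaf path has at most one such node, so the probabilities $\Pr[\varphi\subseteq S]$ of these nodes sum to at most $1$. At each of them, $\Delta(e_\varphi\mid\varphi)\le\Delta(e_\varphi\mid\emptyset)\le M$. Hence $V(\emptyset,B)\le\mathbf E[f(\tau_\ell)]+M$. By (6),
$$\mathbf E[f(\tau)]\ge\frac{\beta}{1+\beta}\big(\mathbf E[f(\tau_\ell)]+M\big)\ge\frac{\beta}{1+\beta}(1-e^{-\beta})\,\mathbf E[f(\pi)].\qquad ∎$$
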